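# Model Reduction from Unsynchronized Partial Observations

Claude

*Autonomous unpublished manuscript*

We study how to reduce an unknown solution manifold $\mathcal M\subseteq\mathbb R^N$ when no solution is ever seen in full. A few point sensors can be moved between runs. Each run returns the unlabelled set of readings that all the elements of $\mathcal M$ produce at the current positions, so different runs cannot be matched. We give a randomized adaptive procedure that uses $O(k)$ sensors and $O(N/k)$ runs. It returns $O(k)$ sensor positions, a linear reconstruction from them, and a guaranteed bound on the worst-case Euclidean error. With probability at least $3/4$, this bound is at most a constant times $\sum_{l\ge0}2^{l/2}\kappa_{2^lk}(\mathcal M)$, where $\kappa_i$ is the Kolmogorov width. No prior, incoherence or spectral gap is assumed. Over classes defined by bounds on the widths, this is minimax optimal up to constant factors in the error, the number of sensors and the reduced dimension. The number of runs also has optimal order, whereas $O(k)$ sensors with positions fixed in advance need at least $(cN/k)^{k+1}$ runs. The constants in the upper bounds are absolute but large.

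## 1 Introduction

A parametric partial differential equation discretized on $N$ nodes defines a solution manifold $\mathcal M=\{h(\theta):\theta\in\Theta\}\subseteq\mathbb R^N$. Model reduction looks for a small subspace close to every element of $\mathcal M$. The benchmark is the Kolmogorov width
$$\kappa_i(\mathcal M)=\inf_{\dim S\le i}\ \sup_{h\in\mathcal M}\operatorname{dist}(h,S).$$
The usual constructions start from complete snapshots $h(\theta)$, which an experiment seldom provides.

Herzet, Héas and Drémeau [1] asked what can be done when $\mathcal M$ is seen only through $m$ fixed sensors. They showed that the best guaranteed error is the width of a *posterior manifold*, the largest set compatible with the data and the prior. With one layout, the prior must supply everything the sensors miss. If it is a neighbourhood of an $n$-dimensional subspace, the posterior width is infinite in dimensions below $n-m$. They also recall that Gappy POD [2], which uses no prior, works only if the observation operator varies.

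This paper determines how much variation is needed. We assume two ingredients:

- *i) Movable sensors.* A run reads at most $m$ coordinates, which may be chosen in the light of earlier runs.
- *ii) Unlabelled observations.* As in [1], a run returns the set of readings of all the elements of $\mathcal M$. The parameter $\theta$ is neither controlled nor recorded.

Several works use multiple partial views. Tachella, Chen and Davies [3] prove that $G$ generic dense operators identify a set of box dimension $k$ when $m>k+N/G$. This is a uniqueness statement. For coordinate projections, Pimentel-Alarcón, Boston and Nowak [4] characterize the layouts that identify a generic subspace. The perturbation bound in [5] involves singular values that depend on the unknown subspace and can be arbitrarily small. Alignment of noisy overlapping blocks of a low-rank matrix is studied in [6], and adaptive sampling under incoherence in [7]. If $\mathcal M$ is an ellipsoid, a run reveals a principal submatrix of its Gram matrix, and the method of Musco and Musco [8] selects $O(k\log k)$ good coordinates from $O(Nk\log k)$ entries. A general manifold has no such matrix, and its worst element may change from one run to the next.

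We answer three questions.

- *i) What error can $m$ sensors achieve?* Over classes defined by bounds on the widths, it is governed by $\sum_l2^{l/2}\kappa_{2^lk}$, with $k$ proportional to $m$. Every rate $\kappa_j\le j^{-s}$ with $s>1/2$ is retained independently of $N$, and the threshold $1/2$ is sharp.
- *ii) How many runs are needed?* The answer is of order $N/m$. An average node is therefore instrumented a bounded number of times.
- *iii) Must the layouts depend on the data?* Yes. Otherwise at least $(cN/k)^{k+1}$ runs are needed, even when $\mathcal M$ is a $k$-dimensional subspace.

A neighbouring problem is to choose sampling points for a class that is *known*. There, $O(k)$ points give an error bounded by the above sum of widths [9, 10], or by the $k$-width in the maximum norm [11]. Those points are built from good approximation spaces for the class. On a finite grid, we obtain both bounds with no such knowledge.

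The proof borrows three ideas. A uniform sample of rows predicts most other rows [12, 13]. Doubling the weights of violated constraints is due to Clarkson [14]. Logarithms can be avoided by following an $\ell_1$ estimate with a factorization, as in Bourgain and Tzafriri [15], and our Lemma 4 is a finite form of Nikishin–Maurey factorization [16]. The additional work is to certify worst-case errors from unlabelled sets, and to keep both the error and the number of sensors from growing with the number of rounds.

Section 3 formalizes the problem and Section 4 describes the procedure. Section 5 states the results, which are proved in Sections 6 and 7. Appendix A contains technical details and Appendix B collects the notation.

## 2 Notational Conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathcal B$ for a Euclidean unit ball. The orthogonal projector onto $S$ is $P_S$, and $[N]=\{1,\dots,N\}$. An index set used as a subscript selects coordinates of a vector or rows of a matrix. Likewise $\mathcal M_\Omega=\{h_\Omega:h\in\mathcal M\}$. For a nonnegative vector $e$, let $\square(e)=\{z:|z_a|\le e_a\text{ for all }a\}$.

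The word "manifold" means any nonempty subset of $\mathbb R^N$. Quadrature weights $\mu_a$ are absorbed into the coordinates, so a field $v$ is represented by $h_a=\sqrt{\mu_a}\,v(x_a)$. Constants in $O(\cdot)$ are absolute.

## 3 Worst-case Model Reduction with Movable Sensors

### 3.1 Runs and the Posterior Manifold

A *run* with layout $\Omega\subseteq[N]$ uses $|\Omega|$ sensors and returns a set $Y\subseteq\mathbb R^\Omega$. The answer is *exact* if $Y=\mathcal M_\Omega$. To accommodate noise and finite sampling, we call it *admissible* if
$$\mathcal M_\Omega\subseteq Y\subseteq3\operatorname{conv}(\mathcal M_\Omega\cup-\mathcal M_\Omega).\tag{1}$$
The supremum of a seminorm over $Y$ is then at most three times its supremum over $\mathcal M_\Omega$. Answers may depend on the past, but not on the future random draws of the procedure.

The posterior manifold is
$$\mathcal M_{\rm post}=\{h\in\mathbb R^N:h_\Omega\in Y\text{ for every run }(\Omega,Y)\}\supseteq\mathcal M.$$
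With exact answers, it has the same observed projections as $\mathcal M$ and contains every set with these projections. As in [1], $\kappa_i(\mathcal M_{\rm post})$ is thus the best error that the data can guarantee in dimension $i$.

### 3.2 A Measure of Reducibility

For $1\le k\le N$, define
$$\tau_k(\mathcal M)^2=\inf\Big\{\tfrac1k\|T\|_{\rm F}^2+\|e\|^2:\ \mathcal M\subseteq U+T\mathcal B+\square(e),\ \dim U\le k\Big\},\tag{2}$$
where $U$ is a subspace and $T$ is any matrix with $N$ rows. For a sequence $\sigma=(\sigma_j)_{j\ge1}$ that vanishes for $j\ge N$, put
$$\Gamma_k(\sigma)=\sum_{l\ge0}2^{l/2}\sigma_{2^lk}.$$

**Lemma 1.** *For every manifold, $\tau_k(\mathcal M)\le\sqrt2\,\Gamma_k(\kappa(\mathcal M))$.*

*Proof.* We use an intermediate ellipsoid, as in [9, 10]. We may assume $k<N$ and $\kappa_k(\mathcal M)<\infty$. Let $p$ be the first integer with $2^pk\ge N$. For $0\le l<p$, take $\epsilon_l>\kappa_{2^lk}(\mathcal M)$ and a space $V_l$ of dimension at most $2^lk$ that approximates $\mathcal M$ within $\epsilon_l$. Put $V_p=\mathbb R^N$.

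Let $P_l$ project onto the orthogonal complement of $V_0+\dots+V_{l-1}$ in $V_0+\dots+V_l$. Its rank is at most $2^lk$, and $\|P_lh\|\le\epsilon_{l-1}$ on $\mathcal M$. Set
$$s=\sum_{l=1}^p2^{l/2}\epsilon_{l-1},\qquad T=\sum_{l=1}^p\big(s\,\epsilon_{l-1}2^{-l/2}\big)^{1/2}P_l.$$
Then $h-P_{V_0}h=Tb$ with $\|b\|^2\le\sum_l2^{l/2}\epsilon_{l-1}/s=1$, and $\|T\|_{\rm F}^2\le ks^2$. Letting each $\epsilon_l$ decrease to $\kappa_{2^lk}(\mathcal M)$ gives the result. $\square$

If the quadrature weights sum to one, taking $T=0$ shows that $\tau_k(\mathcal M)$ is also at most the $k$-width of the fields in the norm $\max_a|v(x_a)|$.

## 4 The Procedure: Sweeps, Reweighting and Compression

A *channel* is a scalar multiple of one coordinate of $h$. We maintain a set $X\subseteq[N]$ of *parked* sensors, which stay in place during later runs. To park a channel is to add its coordinate to $X$.

Fix $\eta=2^{-16}$ and $\delta=2^{-26}$. Let $K=\lceil\max(K_0,2C_1)\rceil$, where $K_0$ and $C_1$ are the absolute constants of Lemma 5. Since $\tau_k$ is nonincreasing in $k$, we round $k$ up to a power of two.

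### 4.1 Sweeps

A sweep predicts most channels from a random sample of them.

**Algorithm 1 (Sweep).** *Inputs:* channels $f=(f_a)_{a\in F}$, a parked set $X$, and integers $r,\nu\ge1$.

If $|F|\le r$, declare every channel both *covered* and a *reference*, and put $\hat f_a=f_a$, $\omega_a=1$ and $\varepsilon=0$. Otherwise make $2\nu$ trials of the following steps, with independent partitions. Return a trial chosen uniformly among the $\nu$ with smallest $\varepsilon$.

1. Add fewer than $r$ zero channels so that their total number $n$ is a multiple of $r$. Partition them uniformly at random into ordered blocks $I_1,\dots,I_{n/r}$ of size $r$.
2. For each $g$, make a run on $X$ and the coordinates of $I_1\cup I_g$. Call its answer $Y_g$.
3. Minimize
$$\sum_g\ \sup_{y\in Y_g}\big\|D_g^{1/2}f_{I_g}(y)-A_gf_{I_1}(y)-Z_gy_X\big\|^2\tag{3}$$
over $D_g=\operatorname{diag}(d_a)_{a\in I_g}$ and matrices $A_g,Z_g$, subject to
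$$0\le d_a\le1,\qquad\sum_a(1-d_a)\le\eta|F|/2,\qquad\|A_g\|\le2/\delta.$$
4. Let $\varepsilon^2$ be twice the minimum. A channel $a\in F\cap I_g$ is *covered* if $d_a\ge1/2$. Its prediction is $\hat f_a(h)=d_a^{-1/2}(A_gf_{I_1}(h)+Z_gh_X)_a$. The *references* are $F\cap I_1$. Put $\omega_a=8n/(\delta^2r)$ for references and $\omega_a=0$ for the other channels.

The minimum in (3) may be infinite. When finite it is attained, because the objective is lower semicontinuous and its sublevel sets are bounded once each $Z_g$ is restricted to the span of the observed $y_X$.

**Lemma 2.** *A sweep makes at most $4\nu|F|/r$ runs, each with at most $|X|+2r$ sensors. It has at most $r$ references and leaves at most $\eta|F|$ channels uncovered. Moreover,*
$$\sum_{a\ \rm covered}(f_a(h)-\hat f_a(h))^2\le\varepsilon^2\qquad(h\in\mathcal M_{\rm post}).\tag{4}$$
*We have $\mathbb E\,\omega_a\le16/\delta^2$. If $X=\emptyset$, the vector of predictions is obtained from $(\sqrt{\omega_a}f_a(h))_a$ by a matrix of norm at most one.*

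*Proof.* The counts and (4) follow from $n\le2|F|$ and the definitions. In one trial, a channel is a reference with probability $r/n$. Choosing uniformly among half of the trials at most doubles this probability. Finally, the matrix taking $f_{I_1}$ to the predictions has squared norm at most $2\sum_g\|A_g\|^2\le8n/(\delta^2r)$. $\square$

### 4.2 Reweighting

Repeatedly sweeping the uncovered channels would park about $k\log N$ sensors. To avoid this, we arrange that *each* channel is unlikely to remain uncovered. The part of the manifold left to explain then loses dimension, and the sensor budget can be halved.

**Algorithm 2 (Reweighting).** *Input:* channels $(f_a)_{a\in F_0}$. Start with $X=\emptyset$. At level $j=0,1,\dots$, put $k_j=2^{-j}k$ and $n_j=|F_j|$.

1. If $n_j\le Kk$, park $F_j$, predict it exactly, put $\varepsilon_j=0$ and stop.
2. Otherwise, if $k_j=1/2$, observe $F_j$ in groups of $Kk$ channels, the last possibly smaller, each together with $X$. Predict each channel by a linear form in $h_X$ that minimizes the largest error on the observed set. Let $\varepsilon_j^2$ be the sum of the squared minima, and stop.
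3. Otherwise, give every channel of $F_j$ weight $p_a=1$ and perform $J=\lceil\eta^{-1}\log_2(n_j/k_j)\rceil$ rounds. In each round:
   - Replace $f_a$ by $c_a=\lceil n_jp_a/\sum_bp_b\rceil$ copies of $f_a/\sqrt{c_a}$.
   - Sweep the copies with the current $X$, $r=Kk_j$ and $\nu=j+3$.
   - Say that $a$ *fails* if more than half of its copies are uncovered, and in that case double $p_a$.
4. Park the channels that failed more than $7\eta J$ times, and predict them exactly.
5. Choose one round uniformly and park its references. Among the channels not treated in step 4, let $F_{j+1}$ be those failing in this round. Predict each of the others by $\sqrt{c_a}$ times the mean prediction of its covered copies. Put $\varepsilon_j^2=2\varepsilon^2$, where $\varepsilon$ comes from the chosen sweep.

*Output:* $X$, the predictions $\hat f$, which are linear in $h_X$, and $\varepsilon''=(\sum_j\varepsilon_j^2)^{1/2}$.

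### 4.3 Compression

Applied to all $N$ coordinates, Algorithm 2 would spend an extra factor $\log(N/k)$ in runs. We first replace the coordinates by far fewer weighted channels.

**Algorithm 3 (Complete procedure).** Start with $H_1=[N]$. For $l=1,2,\dots$, while $H_l\ne\emptyset$:

1. Declare all of $H_l$ *active*. In epoch $s=0,\dots,\lceil2\log_2l\rceil$, make $2^s$ sweeps of the active coordinates, with $X=\emptyset$, $r=Kk$ and $\nu=l+2$. At the end of the epoch, deactivate the coordinates covered by fewer than half of its sweeps.
2. Choose uniformly one of the sweeps of this stage. Denote its active set by $W_l$, its covered set by $E_l$, its weights by $\omega_{l,a}$ and its bound by $\varepsilon'_l$. Put $H_{l+1}=H_l\setminus E_l$.

Form the channels $f_{l,a}(h)=\sqrt{\omega_{l,a}}\,h_a$ from the references of the chosen sweeps. By Lemma 2, the predictions on the disjoint sets $E_l$ assemble into $\Pi f(h)$, where $\Pi$ is block diagonal and $\|\Pi\|\le1$. Apply Algorithm 2 to $f$, and make one last run on the resulting $X$.

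*Output:* $X$, the linear map $R$ given by $Rh_X=\Pi\hat f(h)$, and $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'^2=\sum_l\varepsilon_l'^2$.

### 4.4 Complexity and Implementation Issues

**Lemma 3.** *Algorithm 3 uses $O(k)$ sensors and $O(N/k)$ runs. It returns $|X|=O(k)$, and $\|h-Rh_X\|\le\varepsilon$ for every $h\in\mathcal M_{\rm post}$.*

*Proof.* Consider a round of Algorithm 2. There are at most $2n_j$ copies, so $\sum_{a\ \rm fails}c_a\le4\eta n_j$. The failing channels therefore make up at most a fraction $4\eta$ of $F_j$, both in number and in weight. The final total weight is at most $n_j(1+4\eta)^J\le n_j2^{6\eta J}$. Hence step 4 parks at most $n_j2^{-\eta J}\le k_j$ channels, and
$$|X|\le Kk+\sum_j(K+1)k_j\le5Kk.$$
No run needs more than $7Kk$ sensors. Since $n_j/k_j\le2^{-j}n_0/k$, Lemma 2 bounds the number of runs of Algorithm 2 by $O\big(\frac{n_0}k\log(2+\frac{n_0}k)\big)$.

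In Algorithm 3, an epoch deactivates at most a fraction $2\eta$ of the active coordinates. As $1-2\eta\ge2^{-1/4}$,
$$|E_l|\ge(1-2\eta)^{2\log_2l+2}|H_l|\ge\frac{|H_l|}{2\sqrt l},\qquad\text{so}\qquad|H_l|\le N\exp(1-\sqrt l).$$
Stage $l$ has between $l^2$ and $4l^2$ sweeps. The stages thus use at most $\sum_l16l^2(l+2)|H_l|/(Kk)=O(N/k)$ runs. A stage with $|H_l|\le Kk$ is the last, so $n_0=O(k\log^2(2+N/k))$. Algorithm 2 then also takes $O(N/k)$ runs.

For the error, a channel predicted in step 5 has at least $c_a/2$ covered copies. By Cauchy–Schwarz, its squared error is at most twice the sum of theirs. So (4) gives $\|f(h)-\hat f(h)\|\le\varepsilon''$ and $\|h-\Pi f(h)\|\le\varepsilon'$ on $\mathcal M_{\rm post}$. We conclude with $\|\Pi\|\le1$. $\square$

When the answers are finite sets, (3) is a semidefinite program in the Gram matrices of $[D_g^{1/2},-A_g,-Z_g]$. Indeed, a positive semidefinite matrix whose first diagonal block is $D_g$ and whose second is at most $4\delta^{-2}I$ dominates a feasible Gram matrix, by the Schur complement.

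## 5 Theoretical Analysis

Our main result is proved in Section 6.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $1\le k\le N$, let $\mathcal M\subseteq\mathbb R^N$ be nonempty, and suppose the answers are admissible. Given only $k$ and $N$, Algorithm 3 makes at most $CN/k$ runs with at most $Ck$ sensors each. It returns a set $X$ with $|X|\le Ck$, a linear map $R$ and a number $\varepsilon\in[0,\infty]$ such that*
$$\sup_{h\in\mathcal M_{\rm post}}\|h-Rh_X\|\le\varepsilon\quad\text{always},\qquad\mathbb P\big(\varepsilon\le C\tau_k(\mathcal M)\big)\ge\tfrac34.$$

Since $\varepsilon$ is observed, repeating the procedure $q$ times and keeping the smallest value lowers the failure probability to $4^{-q}$. The range of $R$ is a reduced space of dimension at most $Ck$. The data also determine the manifold itself to the same accuracy.

**Corollary 1.** *With exact answers, the observable set $R(\mathcal M_X)$ is within Hausdorff distance $\varepsilon$ of $\mathcal M$. With probability at least $3/4$, for all $i$ simultaneously,*
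$$\kappa_i(\mathcal M)\le\kappa_i(\mathcal M_{\rm post})\le\kappa_i(\mathcal M)+3C\sum_{l\ge0}2^{l/2}\kappa_{2^lk}(\mathcal M).$$

*Proof.* The first claim is immediate. Because of the last run, each $h'\in\mathcal M_{\rm post}$ agrees on $X$ with some $h\in\mathcal M$, whence $\|h-h'\|\le2\varepsilon$. Now apply Lemma 1. $\square$

To compare with [1], suppose $\mathcal M$ lies in a Hilbert space, within $\hat\epsilon$ of a known $N$-dimensional subspace $V$, and take the sensors from an orthonormal basis of $V$. Applying Theorem 1 to $P_V\mathcal M$ gives error $(\hat\epsilon^2+\varepsilon^2)^{1/2}$. The floor $\hat\epsilon$ found in [1] can thus be lowered by enlarging $V$. This costs more runs, but the bounds on the number of sensors and on the reduced dimension do not change.

Bounded noise and incomplete sampling of the manifold are also covered.

**Corollary 2.** *Suppose each run records a set $Y^0$ with $Y^0\subseteq\mathcal M_\Omega+\square(e_\Omega)$ and $\mathcal M_\Omega\subseteq Y^0+\square(e_\Omega)$, for a known $e\in\mathbb R_+^N$. With the answers $Y=Y^0+2\square(e_\Omega)$, Algorithm 3 has error at most $\varepsilon$ on $\mathcal M$, and $\varepsilon\le C(\tau_k(\mathcal M)+\|e\|)$ with probability at least $3/4$.*

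*Proof.* The identity $h+3z=2(h+z)-(h-z)$ shows that these answers are admissible for $\mathcal M+\square(e)$. By (2), $\tau_k(\mathcal M+\square(e))\le\tau_k(\mathcal M)+\|e\|$. $\square$

For Gaussian snapshots, we obtain a guarantee in the usual setting of Gappy POD, where each snapshot is seen only once.

**Corollary 3.** *Let $h$ be a centered Gaussian vector whose unknown covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Let $0<\xi\le1$ and suppose $k'=\lceil C^2k/\xi\rceil\le N$. Using $O\big(N+\frac N{k'}\log\frac{2N}{k'}\big)$ independent snapshots, each read at $O(k/\xi)$ adaptively chosen coordinates, one finds a subspace $S$ of dimension $O(k/\xi)$ such that, with probability at least $2/3$,*
$$\mathbb E_h\operatorname{dist}(h,S)^2\le(1+\xi)\sum_{j>k}\lambda_j.$$

The proof is in Appendix A.2. The next result, proved in Section 7, gives the matching lower bounds.

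**Theorem 2.** *Consider a possibly randomized procedure that receives exact answers, uses at most $m$ sensors per run, and returns a subspace $S$ of dimension at most $m$.*

*i) Let $N\ge4m$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$, with $\sigma_j=0$ for $j\ge N$. However many runs are made, there is a compact $\mathcal M$ with $\kappa_j(\mathcal M)\le\sigma_j$ for all $j\ge1$ such that, with probability at least $1/2$,*
$$\sup_{h\in\mathcal M}\operatorname{dist}(h,S)\ge(\sqrt2-1)\,\Gamma_{4m}(\sigma).$$

*ii) Suppose it makes at most $G$ runs and, for each singleton $\mathcal M$, achieves $\mathcal M\subseteq S$ with probability at least $1/2$. Then $G\ge N/(2m)-1$.*

*iii) Let $1\le k\le m<N$. Suppose its $G$ layouts are chosen before any answer is seen and, for each $k$-dimensional subspace $\mathcal M$, it achieves $\mathcal M\subseteq S$ with probability at least $1/2$. Then*
$$G\ge\frac12\left(\frac{(k+1)N}{3m(m+1)}\right)^{k+1}.$$

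The manifolds in *ii)* and *iii)* have $\tau_k=0$, so Algorithm 3 captures them exactly with probability at least $3/4$.

As an example, take the class of manifolds with $\kappa_j\le j^{-s}$, and let $C\le m\le N/16$. Combine Theorem 1 for $k=\lfloor m/C\rfloor$ with Theorem 2 *i)*. The best error achievable with probability $3/4$, using $m$ sensors and reduced dimension at most $m$, has the following order, with constants depending on $s$.

| Decay exponent | Optimal error |
|---|---|
| $s>1/2$ | $m^{-s}$ |
| $s=1/2$ | $m^{-1/2}\log(N/m)$ |
| $0<s<1/2$ | $m^{-1/2}N^{1/2-s}$ |

In every case $O(N/m)$ runs attain it. For $s>1/2$, it is the order that complete snapshots would give.

## 6 Proof of Theorem 1

In view of Lemma 3, only the probability estimate remains. A *description* of channels $f$ relative to $X$ is a quadruple $(L,U,T,e)$ such that
$$f(h)-Lh_X\in U+T\mathcal B+\square(e)\qquad\text{for all }h\in\mathcal M.\tag{5}$$
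Descriptions appear only in the analysis. Selecting, repeating or rescaling channels acts in the same way on the rows of a description and does not increase $\dim U$.

### 6.1 The Cost of a Sweep

We first replace an exceptional set that depends on the vector by weights that do not.

**Lemma 4.** *Let $\phi_1,\dots,\phi_r$ be linear forms and $Q$ a nonnegative quadratic form on a finite-dimensional Euclidean space. Let $s\ge0$ be an integer. Suppose that, for every $x$, deleting at most $s$ terms from $\sum_a\phi_a(x)^2$ makes the sum at most $Q(x)$. Then there is $d\in[0,1]^r$ with*
$$\sum_a(1-d_a)\le2s\qquad\text{and}\qquad\sum_ad_a\phi_a(x)^2\le2Q(x)\quad\text{for all }x.$$

*Proof.* The cases $s=0$ and $2s\ge r$ are trivial. Otherwise, let $x$ be any centered Gaussian vector. Put $v_a=\mathbb E\phi_a(x)^2$, and let $\lambda$ be the $2s$-th largest of these numbers. By hypothesis,
$$\sum_a\min(\phi_a(x)^2,\lambda)\le Q(x)+s\lambda.$$
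A standard normal variable $\gamma$ satisfies $\mathbb E\min(\gamma^2,1)=1-\sqrt{2/\pi}\exp(-1/2)>1/2$. Also $\min(v\gamma^2,\lambda)\ge\min(v,\lambda)\min(\gamma^2,1)$. Taking expectations gives
$$\sum_a\min(v_a,\lambda)\le2\mathbb EQ(x)+2s\lambda.$$
Set $d_a=0$ at the $2s$ largest values and $d_a=1$ elsewhere. The left side equals $\sum_ad_av_a+2s\lambda$, so
$$\mathbb E\Big[\sum_ad_a\phi_a(x)^2-2Q(x)\Big]\le0.$$
This expression is affine in $d$ and linear in the covariance of $x$. The permitted $d$ and the covariances of trace one form compact convex sets. By the minimax theorem, a single $d$ works for all covariances. Covariances of rank one give the claim. $\square$

**Lemma 5.** *There are absolute constants $K_0,C_1$ such that, if the input of a sweep has a description with $\dim U\le r/K_0$, then with probability at least $1-4^{-\nu}$,*
$$\varepsilon^2\le C_1\big(\|T\|_{\rm F}^2/r+\|e\|^2\big).\tag{6}$$

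*Proof.* Assume $|F|>r$, write $\vartheta=\|T\|_{\rm F}^2$, and consider one trial. Extend the description by zero rows for the added channels. Move the first $\lfloor r/K_0\rfloor$ singular directions of $T$ into $U$. We then have
$$\dim U\le2r/K_0,\qquad\|T\|_{\rm F}^2\le\vartheta,\qquad\|T\|^2\le K_0\vartheta/r.$$
For each block, define
$$\Delta_g=\sup_{u\in U,\,\lambda\ge0}\Big|\#\{a\in I_g:|u_a|>\lambda\}-\tfrac rn\#\{a:|u_a|>\lambda\}\Big|,\qquad\rho_g=\sup_{\|b\|\le1}\sum_{a\in I_g}|(Tb)_a|.$$
Each $I_g$ is a uniformly random $r$-subset. Let $c_0$ be the constant in Appendix A.1 and take $K_0\ge2c_0^2/\delta^2$. That appendix gives
$$\mathbb E\Delta_g\le\delta r,\qquad\mathbb E\rho_g^2\le(\sqrt{K_0}+4)^2\,r\vartheta/n.\tag{7}$$

*Choice of the weights.* For $x=(u,b)$ with $u\in U$ and $b$ arbitrary, put $\phi(x)=u+Tb$. Let
$$\lambda=\frac1{\delta r}\sum_{a\in I_1}|u_a|\le\frac{\sqrt r\,\|\phi_{I_1}(x)\|+\rho_1\|b\|}{\delta r}.$$
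At most $\delta r$ indices in $I_1$ satisfy $|u_a|>\lambda$. So at most $\delta r+\Delta_1+\Delta_g$ indices in $I_g$ do. Likewise, at most $\delta r$ indices in $I_g$ satisfy $|(Tb)_a|>\rho_g\|b\|/(\delta r)$. After deleting at most $s_g=\lfloor2\delta r+\Delta_1+\Delta_g\rfloor$ terms, the sum $\sum_{a\in I_g}\phi_a(x)^2$ is therefore bounded by
$$Q_g(x)=\frac2{\delta^2}\Big(\|\phi_{I_1}(x)\|^2+\frac{(\rho_1+\rho_g)^2}r\|b\|^2\Big).$$
Lemma 4 gives $D_g$ with $\operatorname{tr}(I-D_g)\le2s_g$ and $\|D_g^{1/2}\phi_{I_g}(x)\|^2\le2Q_g(x)$ for all $x$.

By (7), $\mathbb E\sum_g2s_g\le8\delta n\le16\delta|F|$. With probability at least $31/32$, we thus have $\sum_a(1-d_a)\le512\delta|F|=\eta|F|/2$, as (3) requires.

*Choice of the matrices.* If two linear maps satisfy $\|\Psi_1x\|\le\|\Psi_2x\|$ for all $x$, then $\Psi_1$ is $\Psi_2$ followed by a contraction. Hence
$$D_g^{1/2}\phi_{I_g}(x)=A_g\phi_{I_1}(x)+A_g'b,\qquad\|A_g\|\le\frac2\delta,\qquad\|A_g'\|\le\frac{2(\rho_1+\rho_g)}{\delta\sqrt r}.$$
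Take $Z_g=D_g^{1/2}L_{I_g}-A_gL_{I_1}$. For $h\in\mathcal M$, write $f(h)=Lh_X+u+Tb+z$ as in (5). The residual in (3) equals $A_g'b+D_g^{1/2}z_{I_g}-A_gz_{I_1}$. By (1), the $g$-th term of (3) is at most
$$\frac{108}{\delta^2}\Big(\frac{(\rho_1+\rho_g)^2}r+\|e_{I_g}\|^2+\|e_{I_1}\|^2\Big).$$
By (7), the sum of these bounds over the $n/r$ blocks has expectation $O(\vartheta/r+\|e\|^2)$.

Markov's inequality now provides $C_1$ and an event of probability at least $15/16$, depending only on the partition, on which the trial satisfies (6). The returned trial can violate (6) only if more than $\nu$ of these $2\nu$ independent events fail. This has probability at most $2^{2\nu}16^{-\nu}=4^{-\nu}$. $\square$

### 6.2 The Cost of Reweighting

**Lemma 6.** *Suppose the input of Algorithm 2 has a description relative to $X=\emptyset$ with $\dim U\le k$. Then, with probability at least $7/8$,*
$$\varepsilon''^2\le576(2C_1+1)\big(\|T\|_{\rm F}^2/k+\|e\|^2\big).$$

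*Proof.* We construct descriptions $(L_j,U_j,T_j,e_j)$ of $f_{F_j}$ relative to the sensors parked before level $j$, starting from the given one. Put
$$q_j=\dim U_j,\qquad\Phi_j=\|T_j\|_{\rm F}^2/k_j+(2C_1+1)\|e_j\|^2.$$
An *accident* occurs at level $j$ if $q_j>k_j$, or if $q_j\le k_j$ but the chosen sweep violates (6). At all levels after an accident or after termination, put $q_j=\Phi_j=0$.

Splitting channels into copies preserves $\|T_j\|_{\rm F}$ and $\|e_j\|$. Since $K\ge2C_1$, a level that reaches step 5 without accident satisfies
$$\varepsilon_j^2+\|e_j\|^2\le\Phi_j.\tag{8}$$
Step 4 ensures that, conditionally on all $J$ rounds,
$$\mathbb P(a\in F_{j+1})\le7\eta\qquad\text{for every }a\in F_j.\tag{9}$$

*The next description.* Drop the index $j$ from the description, and write $F'=F_{j+1}$ and $E=F_j\setminus F'$. Choose an orthonormal basis $(u^i)$ of $U$ that diagonalizes the form $\|u_{F'}\|^2$, and put $\alpha_i=\|u^i_{F'}\|^2$. The vectors $u^i_{F'}$ are mutually orthogonal. So are the vectors $u^i_E$, whose squared norms are $1-\alpha_i$. Define
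$$\Lambda=\sum_{\alpha_i\le1/128}\frac{u^i_{F'}(u^i_E)^{\mathsf T}}{1-\alpha_i},\qquad U_{j+1}=\operatorname{span}\{u^i_{F'}:\alpha_i>1/128\}.$$
Then $\|\Lambda\|^2\le1/64$ and $\|\Lambda\|_{\rm F}^2\le k_j/64$. Also $u_{F'}-\Lambda u_E\in U_{j+1}$ for every $u\in U$.

For $h\in\mathcal M$, write $f_{F_j}(h)=Lh_X+u+Tb+z$, where $X$ is the set parked before this level. Then
$$f_{F'}(h)-\Lambda\hat f_E(h)-(L_{F'}-\Lambda L_E)h_X=(u_{F'}-\Lambda u_E)+(T_{F'}-\Lambda T_E)b+\Lambda y+z_{F'},$$
where $y=f_E(h)-\hat f_E(h)-z_E$ has norm at most $\beta=\varepsilon_j+\|e\|$. The terms subtracted on the left are linear in the coordinates parked after this level. We obtain the next description by taking
$$T_{j+1}=\sqrt2\,[\,T_{F'}-\Lambda T_E,\ \beta\Lambda\,],\qquad e_{j+1}=e_{F'}.$$

*Decay.* By (8), $\beta^2\le2\Phi_j$. Hence
$$\|T_{j+1}\|_{\rm F}^2\le4\|T_{F'}\|_{\rm F}^2+\tfrac1{16}\|T\|_{\rm F}^2+\tfrac1{16}k_j\Phi_j\le4\|T_{F'}\|_{\rm F}^2+\tfrac18k_j\Phi_j.$$
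Since $k_{j+1}=k_j/2$ and $\sum_i\alpha_i=\sum_{a\in F'}(P_U)_{aa}$, we get
$$\Phi_{j+1}\le\frac{8\|T_{F'}\|_{\rm F}^2}{k_j}+(2C_1+1)\|e_{F'}\|^2+\frac{\Phi_j}4,\qquad q_{j+1}\le128\sum_{a\in F'}(P_U)_{aa}.$$
These inequalities also hold if an accident occurs at level $j$, since their left sides then vanish. Taking expectations with (9) gives
$$\mathbb E\Phi_{j+1}\le(56\eta+\tfrac14)\mathbb E\Phi_j\le\tfrac12\mathbb E\Phi_j,\qquad\mathbb Eq_{j+1}\le896\eta\,\mathbb Eq_j\le\tfrac1{64}\mathbb Eq_j.$$

*Conclusion.* By Markov's inequality, $\mathbb P(q_j>k_j)\le32^{-j}$ for $j\ge1$. The round in step 5 is chosen independently of the sweeps, so Lemma 5 bounds the probability of the other kind of accident by $4^{-j-3}$. The total probability of an accident is at most $1/31+1/48$.

If step 2 is reached without accident, then $U_j=\{0\}$. Comparing with the predictor $L_jh_X$ and using (1) gives $\varepsilon_j^2\le18(\|T_j\|_{\rm F}^2+\|e_j\|^2)\le18\Phi_j$. Together with (8), this shows that $\varepsilon''^2\le18\sum_j\Phi_j$ when no accident occurs. Finally, $\sum_j\Phi_j\le32\Phi_0$ with probability at least $15/16$, and $1/31+1/48+1/16<1/8$. $\square$

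### 6.3 The Cost of Compression

We may assume $\tau_k(\mathcal M)<\infty$. Fix $(U,T,e)$ as in (2), let $t_a$ be the rows of $T$, and put
$$w_a=\|t_a\|^2/k+e_a^2,\qquad w=\sum_aw_a.$$
For stages that are not reached, take $W_l=E_l=\emptyset$. Put $\omega_{l,a}=0$ outside $W_l$.

Consider a coordinate whose last active epoch in stage $l$ is $s$. It takes part in $2^{s+1}-1$ sweeps. If $s\ge1$, it survived epoch $s-1$ and so was covered at least $2^{s-2}$ times. In all cases, the number of sweeps in which it is active is at most one plus eight times the number that cover it. The stage has at least $l^2$ sweeps, so
$$\mathbb P(a\in W_l)\le8\,\mathbb P(a\in E_l)+l^{-2}.$$
The sets $E_l$ are disjoint. Therefore $\sum_l\mathbb P(a\in W_l)\le10$.

The active set of a sweep is determined before the sweep starts, and the chosen index is independent of the sweeps. Lemma 2 thus gives $\mathbb E\omega_{l,a}\le16\delta^{-2}\mathbb P(a\in W_l)$. It follows that
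$$\Xi=\sum_l\sum_{a\in W_l}(1+\omega_{l,a})w_a\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le10(1+16\delta^{-2})\,w.$$

We combine three estimates.

- By Lemma 5, $\varepsilon'^2\le C_1\Xi$, except with probability at most $\sum_{l\ge1}4^{-l-2}=1/48$.
- The channels $f_{l,a}$ inherit a description $(0,U',T',e')$ with $\dim U'\le k$ and $\|T'\|_{\rm F}^2/k+\|e'\|^2\le\Xi$. Apply Lemma 6 conditionally on the compression stages. It gives $\varepsilon''^2\le576(2C_1+1)\Xi$, except with probability at most $1/8$.
- By Markov's inequality, $\Xi\le160(1+16\delta^{-2})w$, except with probability at most $1/16$.

Thus $\varepsilon\le C\sqrt w$ with probability at least $3/4$. The procedure does not depend on $(U,T,e)$, so we may let $w$ decrease to $\tau_k(\mathcal M)^2$. $\square$

## 7 Proof of Theorem 2

### 7.1 The Error

Let $n=4m$, and let $p$ be the largest integer with $2^pn\le N$. We use only the first $2^pn$ coordinates. For $0\le l\le p$, divide them into $2^ln$ equal consecutive cells, and let $V_l$ be the space of vectors constant on these cells. The spaces $V_l$ are nested. Put
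$$\epsilon_l=\sigma_{2^ln}-\sigma_{2^{l+1}n},\qquad\mathcal M_0=\sum_{l=0}^p\epsilon_l(\mathcal B\cap V_l),\qquad c=2\sum_{l=0}^p2^{l/2}\epsilon_l.$$
Summation by parts gives $c\ge(2-\sqrt2)\Gamma_n(\sigma)$.

Let $\zeta\in V_0$ be a unit vector with equal magnitudes and independent random signs on the $n$ coarsest cells. Set $\mathcal M=\mathcal M_0\cup\{c\zeta\}$. For $1\le j<n$, the line through $\zeta$ gives $\kappa_j(\mathcal M)\le\sum_l\epsilon_l=\sigma_n\le\sigma_j$. For $2^ln\le j<2^{l+1}n$ with $l\le p$, the space $V_l$ gives $\kappa_j(\mathcal M)\le\sigma_{2^{l+1}n}\le\sigma_j$. The remaining widths vanish.

Given a layout $\Omega$, let $\zeta_l\in V_l$ equal $\zeta$ on the level-$l$ cells that meet $\Omega$, and zero elsewhere. Then $\|\zeta_l\|^2\le m/(2^ln)=2^{-l-2}$. The vector $\sum_l2^{1+l/2}\epsilon_l\zeta_l$ therefore belongs to $\mathcal M_0$, and it agrees with $c\zeta$ on $\Omega$.

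Every answer thus equals $(\mathcal M_0)_\Omega$, and $S$ is independent of $\zeta$. Hence $\mathbb E\|P_S\zeta\|^2\le m/n=1/4$. With probability at least $1/2$, we have $\operatorname{dist}(c\zeta,S)\ge c/\sqrt2\ge(\sqrt2-1)\Gamma_n(\sigma)$. By averaging, the same holds for some fixed choice of signs.

### 7.2 The Number of Runs

Fix the random draws and run the procedure on $\{0\}$. It visits at most $Gm$ coordinates, and its output contains at most $m$ standard basis vectors. For any other standard basis vector $v$, it behaves identically on $\{v\}$ and misses $v$. Its success probability for a uniformly random basis vector is therefore at most $(G+1)m/N$. This proves *ii)*.

### 7.3 Layouts Fixed in Advance

Choose a uniformly random $(m+1)$-subset $I\subseteq[N]$. Let $\mathcal M$ be a uniformly random $k$-dimensional subspace of $\mathbb R^I$.

Suppose every layout meets $I$ in at most $k$ points. Almost surely, each answer is then the entire coordinate space $\mathbb R^{\Omega\cap I}$, padded with zeros. So $S$ is determined by $I$ and the draws of the procedure. Since $S\cap\mathbb R^I$ is a proper subspace of $\mathbb R^I$, it contains $\mathcal M$ with probability zero. A union bound now gives
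$$\frac12\le G\binom m{k+1}\Big(\frac{m+1}N\Big)^{k+1}\le G\left(\frac{3m(m+1)}{(k+1)N}\right)^{k+1}.\qquad\square$$

## 8 Conclusions

A manifold can be reduced without a prior and without any complete snapshot. With $m$ movable sensors and $O(N/m)$ unsynchronized runs, one obtains a reduced space, a sensor placement, a linear state estimator and an error certificate. For widths decaying like $j^{-s}$ with $s>1/2$, no approximation order is lost.

The optimality is minimax over classes and is not claimed for each individual manifold. The error is measured by a weighted sum of squared sensor readings, and each run must represent the whole manifold in the sense of (1). The constants in the proof are far too large for direct use, and we report no simulations. Obtaining practical constants, and deciding whether randomization is necessary, are left open.

## Appendix A: Technical Details

### A.1 Two Estimates for Random Subsets

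Let $\Delta$ and $\rho$ be defined as in Lemma 5 for a uniformly random $r$-subset of $n$ indices. We show that, for an absolute constant $c_0$,
$$\mathbb E\Delta\le c_0\sqrt{r\dim U},\qquad(\mathbb E\rho^2)^{1/2}\le\frac{r\|T\|}{\sqrt n}+4\sqrt{\frac rn}\,\|T\|_{\rm F}.$$

Hoeffding's comparison theorem states that a convex function of a sum of sampled vectors has no larger expectation without replacement than with replacement [17, Theorem 4; 18]. Both $\Delta$ and $\rho^2$ are convex functions of the vector counting how often each index is sampled. We may therefore use independent uniform indices $a_1,\dots,a_r$.

If $U=\{0\}$, then $\Delta=0$. Otherwise, each set $\{a:|u_a|>\lambda\}$ is a disjoint union of two sets of the form $\{a:u_a-\lambda>0\}$. These are positivity sets of a function space of dimension at most $\dim U+1$, so their VC dimension is at most $\dim U+1$. For a class of VC dimension $v$, the expected maximal deviation of empirical frequencies is $O(\sqrt{v/r})$ [19, Theorem 8.3.23]. This proves the first estimate.

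For $\|b\|\le1$, we have $\mathbb E|(Tb)_{a_i}|\le\|T\|/\sqrt n$. Symmetrization and the contraction principle each cost a factor two [20, Lemma 6.3 and Theorem 4.12]. With independent random signs $\chi_i$, they give
$$\Big(\mathbb E\sup_{\|b\|\le1}\Big|\sum_i\big(|(Tb)_{a_i}|-\mathbb E|(Tb)_{a_i}|\big)\Big|^2\Big)^{1/2}\le4\Big(\mathbb E\Big\|\sum_i\chi_it_{a_i}\Big\|^2\Big)^{1/2}=4\sqrt{\frac rn}\,\|T\|_{\rm F}.$$
This proves the second estimate.

### A.2 Proof of Corollary 3

Put $\mathcal M=\Sigma^{1/2}\mathcal B$ and $t=\sum_{j>k}\lambda_j$. Taking for $U$ the span of $k$ leading eigenvectors shows that $\tau_{k'}(\mathcal M)^2\le t/k'$. Run Algorithm 3 with parameter $k'$. It makes at most $G=CN/k'$ runs.

In each run, form the empirical covariance $\hat\Sigma$ of $O(k'+\log G)$ fresh snapshots restricted to $\Omega$. By the standard Gaussian covariance bound [19, Theorem 4.6.1], this many samples ensure
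$$\tfrac12\Sigma_{\Omega\Omega}\preceq\hat\Sigma\preceq2\Sigma_{\Omega\Omega},$$
except with probability at most $1/(12G)$. The answer $Y=(2\hat\Sigma)^{1/2}\mathcal B$ is then admissible. For the analysis, replace each inadmissible answer by the exact one. This changes the execution with probability at most $1/12$.

By Theorem 1, with probability at least $2/3$ the range $S$ of $R$ satisfies
$$\|P_{S^\perp}\Sigma P_{S^\perp}\|=\sup_{h\in\mathcal M}\operatorname{dist}(h,S)^2\le C^2t/k'\le\xi t/k.$$
The $j$-th eigenvalue of this matrix is also at most $\lambda_j$. Its trace, which equals $\mathbb E_h\operatorname{dist}(h,S)^2$, is therefore at most $\xi t+t$. $\square$

## Appendix B: Summary Appendix

| Symbol | Meaning |
|---|---|
| $\Omega$, $Y$ | Layout and answer of a run |
| $\mathcal M_{\rm post}$ | Vectors compatible with every answer |
| $\tau_k$, $\Gamma_k$ | Reducibility measure (2) and dyadic sum of widths |
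| $f_a$, $\hat f_a$ | A channel and its prediction |
| $X$, $R$, $\varepsilon$ | Parked sensors, reconstruction map and error certificate |
| $(L,U,T,e)$ | Description (5), used only in the analysis |
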